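# A Short Proof of the Dynamic Regret Bound for Uniclass Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salas (2023) showed that, for any Lipschitz convex costs, gradient descent on a user-chosen uniclass loss has dynamic regret of the order of the path length of the minimizers. We prove this theorem in a few lines, under the same hypotheses and without quoting any auxiliary result. The proof follows the single minimizer at which the learner is aiming, and consists of one chain of four inequalities, one triangle inequality and a sum. It gives a smaller constant and a smaller measure of path length. It also proves the companion theorem on multiple gradient steps, repairing a step in the original argument.

## 1. Introduction

In online convex optimization, a learner picks a point $\mathbf x_t$ from a convex set $\mathcal X$ in each of $T$ rounds, then sees a cost function $f_t$ and pays $f_t(\mathbf x_t)$. Static regret compares the total payment with that of the best single point. When the costs drift, a more informative benchmark is the best point of each round, which leads to the *dynamic regret*

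$$\text{D-Regret}_f(\mathbf x_{1:T})\equiv\sum_{t=1}^T f_t(\mathbf x_t)-\sum_{t=1}^T\min_{\mathbf x\in\mathcal X}f_t(\mathbf x).$$

Salas (2023) controls this quantity without assuming any curvature of the costs. After round $t$, the learner finds the set $\mathcal F_t^*$ of minimizers of $f_t$ and the point $\mathbf p_t$ of that set nearest to $\mathbf x_t$. We call $\mathbf p_t$ the *target*. The learner then takes a projected gradient step of size $\eta$ on a smooth, strongly convex *uniclass loss* $\ell_t$ that is minimized at $\mathbf p_t$. The main theorem of that paper bounds the resulting regret by the path length of the sets $\mathcal F_t^*$.

Write $d_t=\|\mathbf x_t-\mathbf p_t\|$. We prove the theorem as follows:

- First, as in the original proof, Lipschitz continuity bounds the regret by a multiple of $\sum_t d_t$.
- Second, put $\mathbf w=\mathbf x_t-\eta\nabla\ell_t(\mathbf x_t)$. Over $\mathcal X$, the new action minimizes $\|\cdot-\mathbf w\|^2$, the target minimizes $2\eta\ell_t$, and the old action minimizes the difference of these two functions. Comparing the three gives $\|\mathbf x_{t+1}-\mathbf p_t\|\le\gamma d_t$ with $\gamma<1$.
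- Finally, one can reach $\mathcal F_{t+1}^*$ from $\mathbf x_{t+1}$ by way of $\mathbf p_t$. Hence $d_{t+1}\le\gamma d_t+\operatorname{dist}(\mathbf p_t,\mathcal F_{t+1}^*)$, and it remains to sum.

Three ingredients of the existing proof disappear:

- The update is not recast as a proximal problem.
- No quadratic-growth lemma is needed for the loss. Optimality of the target is used only through $\ell_t(\mathbf p_t)\le\ell_t(\mathbf x_{t+1})$.
- The new action is never projected onto the old set of minimizers. The original proof carries this extra point through both its contraction lemma and its summation.

The last change also strengthens the theorem. It replaces the path length by a quantity that can stay bounded while the path length grows like $\sqrt T$.

The contraction in the second step is classical, and our derivation rearranges known arguments (Section 2.3). We claim no new fact about gradient descent. Our contribution is the shorter route from the definitions to the regret bound, together with the stronger bound it yields.

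## 2. Related Work

We review the bounds that led to the theorem, the theorem's own proof, and the known analyses of a single gradient step.

### 2.1 Dynamic Regret

Zinkevich (2003) introduced path length as a measure of drift. For costs with several minimizers, Zhang et al. (2017) defined the *path length* and *squared path length*

$$\mathcal P_T^*\equiv\sum_{t=2}^T\sup_{\mathbf x\in\mathcal X}\big\|\Pi_{\mathcal F_t^*}(\mathbf x)-\Pi_{\mathcal F_{t-1}^*}(\mathbf x)\big\|,\qquad
\mathcal S_T^*\equiv\sum_{t=2}^T\sup_{\mathbf x\in\mathcal X}\big\|\Pi_{\mathcal F_t^*}(\mathbf x)-\Pi_{\mathcal F_{t-1}^*}(\mathbf x)\big\|^2,$$

where $\Pi$ denotes Euclidean projection.

Mokhtari et al. (2016) obtained a path-length bound for smooth, strongly convex costs by summing a one-step contraction. We use their summation device. Zhang et al. (2017) extended the bound to semi-strongly convex costs and introduced multiple gradient steps per round. Our treatment of the squared path length follows theirs. Playing a minimizer of the previous cost has a very short analysis (Yang et al., 2016; Zhao and Zhang, 2021), but here it corresponds only to the squared loss with $\eta=1$.

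### 2.2 Uniclass Prediction

Uniclass prediction is the task of forecasting a sequence of vectors without side information (Crammer et al., 2006). Salas (2023) applies it to the targets $\mathbf p_t$, and the proof given there follows Zhang et al. (2017). It quotes the proximal form of the update from Mokhtari et al. (2016). It then applies the quadratic-growth lemma of Hazan and Kale (2011) twice, once to the proximal objective and once to the loss. Finally, it converts the result into a contraction of the distance to the set $\mathcal F_t^*$. We know of no later proof of the theorem.

### 2.3 Projected Gradient Steps

For a smooth, $\lambda$-strongly convex loss, the contraction factor $\sqrt{1-\eta\lambda}$ appears in Mokhtari et al. (2016, Proposition 2). Textbooks derive it from a separate gradient-mapping or prox-gradient lemma (Bubeck, 2015, Theorem 3.10; Beck, 2017, Theorem 10.29). When fully expanded, the textbook proofs rest on the same four inequalities as ours.

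The argument closest to ours is that of Mairal (2013, Lemma 2.1 and Proposition 2.3), which studies the error between an objective and a majorizing surrogate. Our function $e$ in Appendix A.1 is such an error, up to scaling and an additive constant. Mairal (2013) and Zhang et al. (2017) also use quadratic growth of the objective, which buys the better factor $\sqrt{(1-\eta\lambda)/(1+\eta\lambda)}$. The theorem does not need this improvement.

Another familiar proof combines nonexpansiveness of the projection with cocoercivity of the gradient. Here the loss is defined only on $\mathcal X$, so cocoercivity would need its own proof. See Pérez-Aros and Vilches (2019) for open convex sets, and Richtárik et al. (2026, Appendix D.2.4) for the treatment of closed ones.

## 3. Preliminaries

### 3.1 Notation

Throughout, $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\|\cdot\|$ is the Euclidean norm.

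| Symbol | Meaning |
|---|---|
| $\operatorname{dist}(\mathbf x,\mathcal C)$ | distance from $\mathbf x$ to a nonempty closed set $\mathcal C$ |
| $\Pi_{\mathcal C}(\mathbf x)$ | a point of $\mathcal C$ nearest to $\mathbf x$ (unique if $\mathcal C$ is convex) |
| $\mathcal F_t^*$ | the set of minimizers of $f_t$ over $\mathcal X$ |
| $\mathbf p_t$ | the target $\Pi_{\mathcal F_t^*}(\mathbf x_t)$ |
| $d_t$ | $\lVert\mathbf x_t-\mathbf p_t\rVert=\operatorname{dist}(\mathbf x_t,\mathcal F_t^*)$ |

### 3.2 Definitions

**Definition 1 (Strong convexity and smoothness).** A function $\phi:\mathcal X\to\mathbb R$ is *$\lambda$-strongly convex* if the left inequality below holds for all $\mathbf x,\mathbf z\in\mathcal X$, and *$L$-smooth* if the right one does:

$$\frac\lambda2\|\mathbf z-\mathbf x\|^2\le\phi(\mathbf z)-\phi(\mathbf x)-\nabla\phi(\mathbf x)^\top(\mathbf z-\mathbf x)\le\frac L2\|\mathbf z-\mathbf x\|^2.\tag{1}$$

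**Definition 2 (One-sided Hausdorff path length).** Let

$$h_t\equiv\sup_{\mathbf u\in\mathcal F_{t-1}^*}\operatorname{dist}(\mathbf u,\mathcal F_t^*),\qquad\mathcal H_T^*\equiv\sum_{t=2}^T h_t.$$

Each point of $\mathcal F_{t-1}^*$ is its own projection onto that set. So $h_t$ is the supremum appearing in $\mathcal P_T^*$, restricted to $\mathbf x\in\mathcal F_{t-1}^*$. Consequently,

$$\mathcal H_T^*\le\mathcal P_T^*\qquad\text{and}\qquad\sum_{t=2}^T h_t^2\le\mathcal S_T^*.\tag{2}$$

### 3.3 Assumptions

Our assumptions are those of Salas (2023), except that we do not require the costs to be convex.

**Assumption 3 (Costs).** Each $f_t$ attains its minimum over $\mathcal X$ and is $K_f$-Lipschitz on $\mathcal X$. In particular, $\mathcal F_t^*$ is nonempty and closed.

**Assumption 4 (Uniclass losses).** Each $\ell_t:\mathcal X\to\mathbb R$ is $\lambda$-strongly convex with $\lambda>0$, is $L$-smooth, and is minimized over $\mathcal X$ at $\mathbf p_t$. The step size satisfies $0<\eta\le1/L$.

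If $\mathcal X$ is a single point, the regret is zero, so we exclude this case. Then (1) forces $\lambda\le L$, and hence $0<\eta\lambda\le1$. The set $\mathcal X$ may be unbounded or have empty interior, and $\nabla\ell_t(\mathbf p_t)$ need not vanish.

## 4. Our Proof

### 4.1 Motivation

Suppose that each update brings the action closer to its target by a factor $\gamma\in[0,1)$:

$$\|\mathbf x_t-\mathbf p_{t-1}\|\le\gamma\,d_{t-1},\qquad t=2,\dots,T.\tag{3}$$

Since $\mathbf p_{t-1}\in\mathcal F_{t-1}^*$, the triangle inequality gives

$$d_t\le\|\mathbf x_t-\mathbf p_{t-1}\|+\operatorname{dist}(\mathbf p_{t-1},\mathcal F_t^*)\le\gamma\,d_{t-1}+h_t.\tag{4}$$

Summing yields $\sum_{t=1}^T d_t\le d_1+\gamma\sum_{t=1}^T d_t+\mathcal H_T^*$. Therefore, by Assumption 3,

$$\text{D-Regret}_f(\mathbf x_{1:T})=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf p_t)\big)\le K_f\sum_{t=1}^T d_t\le\frac{K_f(\mathcal H_T^*+d_1)}{1-\gamma}.\tag{5}$$

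It remains to check (3), which involves only one loss and its minimizer.

### 4.2 Online Gradient Descent

**Algorithm 1** (Salas, 2023). Choose any $\mathbf x_1\in\mathcal X$. In round $t$:

1. Play $\mathbf x_t$ and observe $f_t$.
2. Compute $\mathbf p_t$ and set $\ell_t=\ell(\cdot,\mathbf p_t)$, where $\ell$ is the user's loss.
3. Set $\mathbf x_{t+1}=\Pi_{\mathcal X}\big(\mathbf x_t-\eta\nabla\ell_t(\mathbf x_t)\big)$.

**Lemma 5.** *Under Assumption 4, for every $\mathbf x\in\mathcal X$, the point $\mathbf y=\Pi_{\mathcal X}(\mathbf x-\eta\nabla\ell_t(\mathbf x))$ satisfies*

$$\|\mathbf y-\mathbf p_t\|^2\le(1-\eta\lambda)\,\|\mathbf x-\mathbf p_t\|^2.$$

*Proof.* The chain of four inequalities is given in Appendix A.1. ∎

**Theorem 6.** *Let $\gamma=\sqrt{1-\eta\lambda}$ and $\rho=\sqrt{1-\frac{\lambda}{\lambda+\eta^{-1}}}$. Under Assumptions 3 and 4, Algorithm 1 satisfies*

$$\text{D-Regret}_f(\mathbf x_{1:T})\le\frac{K_f(\mathcal H_T^*+d_1)}{1-\gamma}\le\frac{K_f\mathcal P_T^*}{1-\rho}+\frac{K_f\|\mathbf x_1-\Pi_{\mathcal F_1^*}(\mathbf x_1)\|}{1-\rho}.$$

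*Proof.* Lemma 5 gives (3), so the first inequality is (5). The second follows from (2) and $\gamma^2=1-\eta\lambda\le(1+\eta\lambda)^{-1}=\rho^2<1$. ∎

The rightmost expression is exactly the bound in the main theorem of Salas (2023, Section 4.2).

#### 4.2.1 An Example: The Squared Loss

Take $\ell_t(\mathbf x)=\frac12\|\mathbf x-\mathbf p_t\|^2$, so that $\lambda=L=1$ and $\mathbf x_{t+1}=(1-\eta)\mathbf x_t+\eta\mathbf p_t$. If every cost equals $K_f\|\cdot-\mathbf p\|$ for a fixed $\mathbf p\in\mathcal X$, the regret tends to $K_fd_1/\eta$ as $T\to\infty$. Our constant $1/(1-\gamma)=(1+\gamma)/\eta$ is thus within a factor of two of the best possible. At $\eta=1$ it equals $1$, whereas $1/(1-\rho)=2+\sqrt2$.

The two path lengths can differ by much more. Let $\mathcal X=[0,1]^2$ and $\epsilon=T^{-1/2}$. Let $f_t$ be the distance to the segment joining the origin to $(\epsilon,0)$ for odd $t$, and to the segment joining the origin to $(\epsilon,\epsilon^2)$ for even $t$. These costs are convex and $1$-Lipschitz. Each segment lies within $\epsilon^2$ of the other, so $\mathcal H_T^*\le1$.

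However, $(0,1)$ projects to the origin on the first segment and to $(\epsilon,\epsilon^2)/(1+\epsilon^2)$ on the second. Hence $\mathcal P_T^*\ge(T-1)/\sqrt{T+1}$. For fixed $\eta$, the first bound of Theorem 6 is $O(1)$ while the second is $\Omega(\sqrt T)$.

### 4.3 Online Multiple Gradient Descent

Lemma 5 holds at every starting point, so it can be iterated.

**Algorithm 2** (Salas, 2023, after Zhang et al., 2017). Proceed as in Algorithm 1, but obtain $\mathbf x_{t+1}$ from $\mathbf x_t$ by applying the map $\mathbf z\mapsto\Pi_{\mathcal X}(\mathbf z-\eta\nabla\ell_t(\mathbf z))$ a total of $m$ times.

**Theorem 7.** *Suppose that Assumptions 3 and 4 hold, that each $f_t$ is $L_f$-smooth, and that $m\ge\ln(4)/(\eta\lambda)$. Put $G_T^*\equiv\sum_{t=1}^T\sup_{\mathbf u\in\mathcal F_t^*}\|\nabla f_t(\mathbf u)\|^2$. Then, for every $\alpha>0$, Algorithm 2 satisfies*

$$\text{D-Regret}_f(\mathbf x_{1:T})\le\min\Big\{2K_f(\mathcal H_T^*+d_1),\ \ \frac{G_T^*}{2\alpha}+(L_f+\alpha)\big(2\mathcal S_T^*+d_1^2\big)\Big\}.$$

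The proof is in Appendix A.2. The value $m=\lceil(1+1/(\eta\lambda))\ln4\rceil$ used by Salas (2023, Section 4.3) is admissible, so by (2) this contains the second theorem of that paper. In particular, if $G_T^*=O(\mathcal S_T^*)$, the regret is $O(\min\{\mathcal P_T^*,\mathcal S_T^*\})$ apart from the initial term.

## 5. Conclusion and Future Work

Both regret bounds for uniclass prediction follow from the recursion (4). Measuring progress and drift from the same point, the target, shortens the proof and replaces $\mathcal P_T^*$ by $\mathcal H_T^*$.

The algorithms still need an exact nearest minimizer in every round, which may be expensive and is generally intractable for non-convex costs. It would be useful to identify classes of costs for which a cheaply computed target satisfies a similar recursion.

## References

A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015. arXiv:1405.4980.

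K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

E. Hazan and S. Kale. Beyond the regret minimization barrier: An optimal algorithm for stochastic strongly-convex optimization. In *COLT*, 2011.

J. Mairal. Optimization with first-order surrogate functions. In *ICML*, 2013. arXiv:1305.3120.

A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In *CDC*, 2016. arXiv:1603.04954.

P. Pérez-Aros and E. Vilches. An enhanced Baillon–Haddad theorem for convex functions on convex sets. arXiv:1904.04885, 2019.

P. Richtárik, K. Gruntkowska, and H. Li. Broximal gradient descent: A projection-free sister of projected gradient descent. arXiv:2605.08850, 2026.

A. Salas. Universal online optimization in dynamic environments via uniclass prediction. arXiv:2302.06066, 2023.

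T. Yang, L. Zhang, R. Jin, and J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. In *ICML*, 2016. arXiv:1605.04638.

L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. In *NeurIPS*, 2017. arXiv:1608.03933.

P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. In *L4DC*, 2021. arXiv:2006.05876.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix A. Proofs from Section 4

### A.1 Proof of Lemma 5

Write $\mathbf p=\mathbf p_t$ and $\mathbf w=\mathbf x-\eta\nabla\ell_t(\mathbf x)$, and define $e(\mathbf z)=\|\mathbf z-\mathbf w\|^2-2\eta\,\ell_t(\mathbf z)$ on $\mathcal X$. Expanding the square gives

$$e(\mathbf z)-e(\mathbf x)=\|\mathbf z-\mathbf x\|^2-2\eta\big[\ell_t(\mathbf z)-\ell_t(\mathbf x)-\nabla\ell_t(\mathbf x)^\top(\mathbf z-\mathbf x)\big].$$

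By (1) and $\eta L\le1$, this lies between $0$ and $(1-\eta\lambda)\|\mathbf z-\mathbf x\|^2$. Therefore

$$\begin{aligned}
\|\mathbf y-\mathbf p\|^2&\le\|\mathbf p-\mathbf w\|^2-\|\mathbf y-\mathbf w\|^2&&\text{since }\mathbf y=\Pi_{\mathcal X}(\mathbf w),\\
&\le e(\mathbf p)-e(\mathbf y)&&\text{since }\ell_t(\mathbf p)\le\ell_t(\mathbf y),\\
&\le e(\mathbf p)-e(\mathbf x)&&\text{by the lower bound at }\mathbf z=\mathbf y,\\
&\le(1-\eta\lambda)\|\mathbf x-\mathbf p\|^2&&\text{by the upper bound at }\mathbf z=\mathbf p.
\end{aligned}$$

The first line is the usual Pythagorean inequality for projections. For completeness, note that $(1-s)\mathbf y+s\mathbf p\in\mathcal X$ for $s\in(0,1]$, so

$$0\le\frac{\|(1-s)\mathbf y+s\mathbf p-\mathbf w\|^2-\|\mathbf y-\mathbf w\|^2}{s}=\|\mathbf p-\mathbf w\|^2-\|\mathbf y-\mathbf w\|^2-(1-s)\|\mathbf y-\mathbf p\|^2,$$

and let $s\downarrow0$. ∎

### A.2 Proof of Theorem 7

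We have $(1-\eta\lambda)^m\le\exp(-\eta\lambda m)\le1/4$. Applying Lemma 5 $m$ times therefore gives (3) with $\gamma=1/2$, and (5) is the first bound.

Squaring (4) gives $d_t^2\le\frac12d_{t-1}^2+2h_t^2$. Summing and using (2), we obtain

$$\sum_{t=1}^T d_t^2\le2d_1^2+4\mathcal S_T^*.$$

By smoothness of $f_t$ and Young's inequality,

$$f_t(\mathbf x_t)-f_t(\mathbf p_t)\le\|\nabla f_t(\mathbf p_t)\|\,d_t+\frac{L_f}2d_t^2\le\frac{\|\nabla f_t(\mathbf p_t)\|^2}{2\alpha}+\frac{L_f+\alpha}2d_t^2.$$

Summing over $t$ gives the second bound. ∎

**Remark 8.** Salas (2023, Appendix A.2) argues that every inner step contracts the distance to the *set* $\mathcal F_t^*$. This can fail after the first step, because $\mathbf p_t$ need no longer be the nearest minimizer.

For example, take $\mathcal X=\mathbb R^3$ and $f_t(\mathbf z)=\sqrt{1+z_1^2+z_3^2}$, so that $\mathcal F_t^*$ is the second coordinate axis. Let $\mathbf x_t=(1,0,0)^\top$, which gives $\mathbf p_t=\mathbf 0$. Let $\eta=1$ and $\ell_t(\mathbf z)=\frac12\mathbf z^\top(\mathbf I-\mathbf M)\mathbf z$, where

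$$\mathbf M=\frac18\begin{pmatrix}2\epsilon^2&\epsilon&0\\ \epsilon&2&1\\0&1&2\end{pmatrix},\qquad0<\epsilon<\frac1{16}.$$

The leading principal minors of $\mathbf M$ are positive and its row sums are below $1/2$, so Assumption 4 holds with $\lambda=1/2$ and $L=1$. Each inner step multiplies by $\mathbf M$. The distance to $\mathcal F_t^*$ is $\epsilon^2/4$ after one step and at least $\epsilon/64>\epsilon^2/4$ after two. The proof above is unaffected, since it tracks the distance to $\mathbf p_t$.
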